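\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Minimax Rates for\\ Locally Private Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kent, Berrett and Yu bounded the minimax separation radii of two-sample testing under local differential privacy, for discrete distributions and Sobolev densities, with and without interactivity. We give a short, self-contained proof of all their minimax bounds. The four upper bounds come from one permutation test, analysed with a variance identity and Hoeffding's inequality. The four lower bounds come from one family of perturbations. In the non-interactive case the prior is obtained by resampling a sign vector observed in Gaussian noise, which replaces the usual eigenvector construction. The argument also sharpens the results: for fixed error probabilities, the upper and lower bounds for Sobolev densities now agree up to constants.
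\end{abstract}

\section{Introduction}

\subsection{Background}

Under local differential privacy (LDP), each individual randomises their datum before releasing it, as in the survey design of \citet{Warner}. The two-sample problem asks how far apart two distributions must be for the difference to be detectable from such releases. \citet[Theorems~5 and~6]{KBY} bound this distance for multinomial distributions and for Sobolev densities. Their theorems cover $L_p$-separation for all $p\in[1,2]$, unequal sample sizes, and both non-interactive and sequentially interactive mechanisms. Their upper bounds are attained by permutation tests and depend poly-logarithmically on the error probabilities.

Their proofs are long. There are four testing procedures, one of which itself combines two. The analysis uses tail bounds for permuted $U$-statistics, negative association, a Berry--Esseen theorem and a grid of truncation levels. The Sobolev lower bound uses the eigenfunctions of an operator built from the mechanism, followed by a chaining argument.

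Several related results are known. Closest to our upper bounds is the work of \citet{CS}, who obtain the discrete $L_1$ rates at constant error probability from Hadamard response and, when a public random seed is available, from random hashing. This builds on the goodness-of-fit tests of \citet{ACFT}. \citet{MKK} study non-interactive permutation tests and treat H\"older and Besov densities by binning. \citet{CCV} observe, in a different model, that shared randomness yields the interactive non-parametric rates up to logarithms.

The non-interactive lower bounds of \citet{ACT}, \citet{BB}, \citet{DBB} and \citet{LLL} choose the perturbation from the spectrum of the mechanism. One must then show that a random combination of unknown eigenvectors gives a valid and well-separated distribution. That step accounts for much of the work in the lower bounds of \citet{KBY}, and for their logarithmic losses.

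\subsection{Contributions}

We prove Theorems~\ref{thm:disc} and~\ref{thm:cont} below, which imply every part of Theorems~5 and~6 of \citet{KBY}. There are three simplifications.

\begin{enumerate}
\item \emph{One test serves in all settings.} We split the data into blocks and keep only the sign of one inner product per block. Chebyshev's inequality then suffices within a block, and the permuted statistic is a Rademacher sum. Interactivity is used only to publish a random seed.

\item \emph{The Sobolev problem reduces to the discrete one for every smoothness $s>0$.} By the Poincar\'e inequality, a histogram retains a constant fraction of the $L_2$-distance, up to the usual bias term.

\item \emph{The lower bounds use only perturbations with coefficients in $\{-1,0,1\}$.} Positivity, smoothness and separation are therefore checked deterministically. The mechanism affects only the prior on the coefficients, which is built in Lemma~\ref{lem:prior}.
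\end{enumerate}

No result from the privacy or discrepancy literature is assumed. Apart from the validity of permutation $p$-values, we use only textbook facts. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llcc}
\hline\hline
Setting & Rate & Earlier upper factor & Earlier lower loss\\ \hline
Discrete, non-interactive & $d^{1/p-1/4}N^{-1/2}$ & $\Lambda^4$ & up to $(\log d)^{1/2}$\\
Discrete, interactive & $d^{1/p-1/2}N^{-1/2}$ & $\log^4(1/\beta)+\Lambda$ & none\\
Sobolev, non-interactive & $N^{-2s/(4s+3d)}$ & $\Lambda^2$ & $\log N$\\
Sobolev, interactive & $N^{-2s/(4s+2d)}$ & $\Lambda^2\log^2(n_2/\beta)$ & $\log N$\\ \hline
\end{tabular}
\caption{Here $N=n_1\varepsilon^2$ and $\Lambda=\log\{1/(\alpha\beta)\}$. The upper bounds stated in \citet{KBY} are the rates with $N$ divided by the upper factor. In this paper that factor is always $\Lambda$, and the lower bounds have no logarithmic loss. In both papers the discrete lower bounds are capped when $N$ is small relative to $d$.}
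\label{tab}
\end{table}

\subsection{Notation}

The sample sizes are $n_1\le n_2$ and the privacy level is $\varepsilon\in(0,1]$. As in \citet{KBY}, the type-I and type-II errors $\alpha,\beta>0$ satisfy $\alpha+\beta\le1/2$, so that $\alpha\beta\le 1/16$. We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$, $\sgn(0)=0$, and
\[
N=n_1\varepsilon^2,\qquad \Lambda=\log\frac1{\alpha\beta}>2,\qquad
\gamma=\begin{cases}3/4&\text{in the non-interactive setting,}\\ 1/2&\text{in the interactive setting.}\end{cases}
\]
Statements involving $\gamma$ hold in both settings. The positive constants $c,C$ may change between occurrences. They are absolute, except in the continuous case, where they may depend on $r,s,d$.

\section{Problem Setup}

\subsection{Local Differential Privacy with Two Samples}

Let $X_1,\dots,X_{n_1}\sim P_X$ and $Y_1,\dots,Y_{n_2}\sim P_Y$ be independent, with values in $\mathcal X$. In round $i$, the holders of $X_i$ (if $i\le n_1$) and $Y_i$ release views $Z_i$ and $W_i$, using independent randomness. Each view is drawn from a kernel $Q(\cdot\mid x,h)$, where $x$ is the holder's datum and the history $h$ consists of the views from earlier rounds. The kernels may differ between holders. The mechanism is \emph{interactive} $\varepsilon$-LDP if every kernel satisfies
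\begin{equation}\label{eq:ldp}
Q(\cdot\mid x,h)\le e^{\varepsilon}Q(\cdot\mid x',h)\qquad\text{for all }x,x',h.
\end{equation}
It is \emph{non-interactive} if, in addition, no kernel depends on $h$.

\subsection{Permutation Tests}

Let $T$ be a statistic and $\mathcal G$ a group of permutations of the views. Write $T^\pi$ for the value of $T$ after applying $\pi\in\mathcal G$. For independent uniform $\pi_1,\dots,\pi_B\in\mathcal G$, put
\begin{equation}\label{eq:pval}
p_B=\frac{1+\#\{a\in[B]:T^{\pi_a}\ge T\}}{1+B}.
\end{equation}
If the law of the views is $\mathcal G$-invariant, then $T,T^{\pi_1},\dots,T^{\pi_B}$ are exchangeable, and so $\PP(p_B\le\alpha)\le\alpha$ \citep[e.g.][]{HG}.

\subsection{Minimax Separation Radii}

Fix a class $\mathcal P$ of distributions and $p\in[1,2]$. For $P_X,P_Y\in\mathcal P$ we test
\[
\mathrm H_0:P_X=P_Y\qquad\text{against}\qquad \mathrm H_1:\|P_X-P_Y\|_p\ge\rho,
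\]
where the norm is applied to probability vectors or to densities. Take the infimum of the worst-case type-II error over all $\varepsilon$-LDP mechanisms of the given kind and all tests of level $\alpha$ on $\mathrm H_0$. The minimax separation radius $\rho^*$ is the infimum of those $\rho>0$ for which this quantity is at most $\beta$.

\section{Bounds on Separation Radii}

\subsection{Upper Bounds on Separation Radii}\label{sec:test}

Let $\mathcal X=[d]$, and write $\mathbf p_X,\mathbf p_Y$ for the two probability vectors. A matrix $H\in\{-1,1\}^{K\times d}$ defines a kernel $Q_H$ as follows. Given $x\in[d]$, draw $J$ uniformly from $[K]$ and, independently, a sign $\sigma$ with mean $\kappa=\tanh(\varepsilon/2)$. Release
\[
K^{1/2}\sigma H_{Jx}\,e_J\in\mathbb R^K,
\]
where $e_J$ is a standard basis vector. Each of the $2K$ possible outputs has probability $(1\pm\kappa)/(2K)$, and $(1+\kappa)/(1-\kappa)=e^\varepsilon$, so \eqref{eq:ldp} holds.

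We allow $H$ to be random, and ask only that
\begin{equation}\label{eq:sketch}
\PP\big(\|Hv\|_2^2\ge K\|v\|_2^2/2\big)\ge 7/8\qquad\text{for each }v\in\mathbb R^d.
\end{equation}
The test has four steps.
\begin{enumerate}
\item Put $M=\lceil64\Lambda\rceil$ and $m=\lfloor(n_1-1)/(2M)\rfloor$. Fix disjoint sets $I_1,I_1',\dots,I_M,I_M'\subseteq\{2,\dots,n_1\}$, each of size $m$. Let $H_1,\dots,H_M$ be independent copies of $H$.
\item For $i\in I_b\cup I_b'$, generate $Z_i$ from $X_i$ and $W_i$ from $Y_i$ using $Q_{H_b}$. These $4m$ views form block $b$. The remaining data are not used.
\item Compute $T=\sum_{b=1}^M\sgn\ip{U_b}{U_b'}$, where
\[
U_b=\frac1m\sum_{i\in I_b}(Z_i-W_i),\qquad U_b'=\frac1m\sum_{i\in I_b'}(Z_i-W_i).
\]
\item Let $\mathcal G$ consist of all permutations of the views within blocks, and take any $B\ge2/\alpha$. Reject if the $p$-value \eqref{eq:pval} is at most $\alpha$.
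\end{enumerate}

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:sketch} and $n_1\ge130\Lambda$. The test has level $\alpha$, and its type-II error is at most $\beta$ whenever $\|\mathbf p_X-\mathbf p_Y\|_2^2\ge CK^{1/2}\Lambda/N$.
\end{proposition}

The proof is in Appendix~\ref{app:crit}. The parts of this test are familiar. Randomised response on a randomly chosen row is used by \citet{BS}, and the inner product of two independent means by \citet{CCKLW}. Voting over blocks is the standard way to amplify confidence. We treat $T^\pi$ by composing $\pi$ with random swaps, as in \citet{Dumbgen} and \citet{KBW}. The gain from combining them is that one swap reverses exactly one vote.

\subsection{Lower Bounds on Separation Radii}

Given any $2D$ distributions $P_1^{\pm},\dots,P_D^{\pm}$ on $\mathcal X$, not necessarily in $\mathcal P$, define
\begin{equation}\label{eq:family}
P_t=\frac1{2D}\sum_{j=1}^D\big\{(1+t_j)P_j^++(1-t_j)P_j^-\big\},\qquad t\in[-1,1]^D.
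\end{equation}
This family includes the perturbations of \citet{Ingster} and \citet{Paninski}. Let
\[
\Theta_D=\big\{\theta\in\{-1,0,1\}^D:\|\theta\|_1\ge D/10\big\}.
\]

\begin{proposition}\label{prop:lower}
Let $0<\delta\le(1\wedge D^\gamma N^{-1/2})/20$. Suppose that $P_0\in\mathcal P$, and that $P_{\delta\theta}\in\mathcal P$ and $\|P_{\delta\theta}-P_0\|_p\ge\rho$ for every $\theta\in\Theta_D$. Then $\rho^*\ge\rho$.
\end{proposition}

The proof, in Appendix~\ref{app:lower}, rederives the Kullback--Leibler and $\chi^2$ bounds found in \citet[Theorem~5]{BB}; see also \citet{ACT}. What differs is the prior in the non-interactive case, which comes from the next lemma.

\begin{lemma}\label{lem:prior}
Let $V\in\mathbb R^{D\times D}$ have columns of Euclidean norm at most one. There is a distribution on $\Theta_D$ such that two independent draws $\theta,\tilde\theta$ satisfy
\[
\E\exp\big(\lambda\ip{V\theta}{V\tilde\theta}\big)\le5/4\qquad\text{for }0\le\lambda\le D^{-1/2}/100.
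\]
\end{lemma}

\begin{remark}
Lemma~\ref{lem:prior} is a partial colouring statement in the sense of discrepancy theory. Taking half the difference of two sign vectors goes back to \citet{Beck}, with a Gaussian version in \citet{Gia}. \citet{LSS} use a specially designed random walk to find a partial colouring whose signed sum is a difference of two Gaussian vectors. We obtain such a representation from a single posterior draw. Much stronger balancing theorems exist \citep{Ban,GSZ}, but they are not needed here.
\end{remark}

\section{Discrete Case}

Let $\mathcal P$ be the class of all distributions on $[d]$, where $d\ge2$.

\begin{theorem}\label{thm:disc}
Let $p\in[1,2]$ and $n_1\ge130\Lambda$. For every $k\in\{2,\dots,d\}$,
\[
c\,k^{1/p-1}\Big(1\wedge\frac{k^\gamma}{N^{1/2}}\Big)\;\le\;\rho^*\;\le\;C\,d^{1/p-1+\gamma}\Big(\frac{\Lambda}{N}\Big)^{1/2}.
\]
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lowdisc}. The upper bound is attained by the two procedures below and is proved in Appendix~\ref{app:updisc}.

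\begin{remark}[Comparison with \citealp{KBY}]
Their Theorem~5 has the same upper bounds with $\Lambda^{1/2}$ replaced by the larger factors $\Lambda^2$ (non-interactive) and $\log^2(1/\beta)+\Lambda^{1/2}$ (interactive). Taking $k=d$ gives the lower bound $c(d^{1/p-1+\gamma}N^{-1/2}\wedge d^{1/p-1})$. For $\gamma=3/4$ this is their non-interactive bound without the factor $(\log d)^{-1/2}$ in the second term. For $\gamma=1/2$ and $p<2$ it is their interactive bound. Their interactive bound $c(N^{-1/2}\wedge1)$ for $p=2$ follows on taking $k=2$.
\end{remark}

\subsection{Testing Procedure (Non-Interactive)}\label{sec:ni}

Let $K<2d$ be the least power of two with $K\ge d$. Let $H$ consist of the first $d$ columns of the $K\times K$ Hadamard matrix, that is, the tensor power of $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Run the test of Section~\ref{sec:test}. Since $H$ is deterministic, the mechanism is non-interactive. It is a form of Hadamard response \citep{ASZ}.

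\subsection{Testing Procedure (Interactive)}\label{sec:int}

Let $K=64$ and let $H$ have independent Rademacher entries, as in the sketch of \citet{AMS}. The holder of $X_1$ ignores their datum and releases $Z_1=(H_1,\dots,H_M)$, which trivially satisfies \eqref{eq:ldp}. All later holders can read $Z_1$, so the test of Section~\ref{sec:test} can be run with an interactive mechanism. Using public random signs in this way follows \citet{ACFT}.

\section{Continuous Case}

Let $\mathcal X=[0,1]^d$ and fix $r,s>0$. Put $\varphi_0=1$, $\varphi_{2j-1}(x)=2^{1/2}\sin(2\pi jx)$ and $\varphi_{2j}(x)=2^{1/2}\cos(2\pi jx)$. For $l\in\mathbb N_0^d$ let $\varphi_l(x)=\prod_{a=1}^d\varphi_{l_a}(x_a)$. Following \citet{KBY}, let $\mathcal P$ be the class of densities $f\in L_2$ with
\[
\|f\|_{\mathcal S}^2:=\sum_{l\in\mathbb N_0^d}\|l\|_2^{2s}\ip{f}{\varphi_l}^2\le r^2.
\]

\begin{theorem}\label{thm:cont}
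Let $p\in[1,2]$ and $N\ge130\Lambda$. With constants depending only on $r,s,d$,
\[
c\Big(\frac1N\Big)^{s/(2s+2\gamma d)}\;\le\;\rho^*\;\le\;C\Big(\frac\Lambda N\Big)^{s/(2s+2\gamma d)}.
\]
The exponent is $2s/(4s+3d)$ in the non-interactive setting and $2s/(4s+2d)$ in the interactive setting.
\end{theorem}

The two bounds are proved in Appendices~\ref{app:lowcont} and~\ref{app:upcont}.

\begin{remark}[Comparison with \citealp{KBY}]
Their Theorem~6 has the same exponents. Its lower bounds are smaller by a factor $\log N$. Its upper bounds have $\Lambda^2$ (non-interactive) and $\Lambda^2\log^2(n_2/\beta)$ (interactive) in place of $\Lambda$. Hence Theorem~\ref{thm:cont} implies it.
\end{remark}

\subsection{Testing Procedure}

Divide $[0,1]^d$ into $R^d$ equal cubes, where
\begin{equation}\label{eq:R}
R=\big\lceil(N/\Lambda)^{1/(2s+2\gamma d)}\big\rceil.
\end{equation}
Each holder replaces their datum by the label of its cube. Then apply the procedure of Section~\ref{sec:ni} or~\ref{sec:int} with alphabet size $R^d$. Privacy and the level are unaffected by this preprocessing.

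A histogram does not approximate an $s$-smooth function to order $R^{-s}$ when $s>1$. For testing, the following weaker property is enough.

\begin{lemma}\label{lem:bin}
Let $\Pi$ be the orthogonal projection in $L_2([0,1]^d)$ onto the functions constant on each of the $R^d$ cubes. For every $g\in L_2$,
\[
\|\Pi g\|_2\ge\tfrac12\|g\|_2-(4/R)^s\|g\|_{\mathcal S}.
\]
\end{lemma}

For H\"older classes, an inequality of this form is due to \citet{Ingster} and, in higher dimensions, to \citet{APS}. The Sobolev version is proved in Appendix~\ref{app:upcont}.

\section{Conclusion}

Both minimax theorems of \citet{KBY} follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}, with Lemma~\ref{lem:bin} linking the discrete and continuous cases. The proof shows that a public seed is all that is needed from interactivity to attain these bounds.

Our test is designed for ease of analysis. It discards the excess of the larger sample and its constants are not tuned, so we make no claim that it competes in practice with the procedures of \citet{KBY}. We do not reprove their power guarantees for those particular procedures, or treat adaptation to $s$. We also do not claim that the dependence on $\alpha$ and $\beta$ is optimal.

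\appendix
\section*{Appendices}

Appendix~\ref{app:crit} analyses the test and Appendix~\ref{app:lower} proves the lower bounds. Appendices~\ref{app:updisc} and~\ref{app:upcont} deduce the upper bounds.

In the continuous case we use the Fourier coefficients $\hat g(k)$, $k\in\mathbb Z^d$, and write $|g|_s^2=\sum_k\|k\|_2^{2s}|\hat g(k)|^2$. For each $\nu\in\mathbb N_0^d$, the $\varphi_l$ with $\lceil l_a/2\rceil=\nu_a$ for all $a$, and the $e^{2\pi\mathrm i\ip kx}$ with $|k_a|=\nu_a$ for all $a$, are orthonormal bases of the same space. Since $\nu_a\le l_a\le2\nu_a$,
\begin{equation}\label{eq:norms}
|g|_s\le\|g\|_{\mathcal S}\le2^s|g|_s.
\end{equation}

\section{Separation Criterion}\label{app:crit}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
As $n_1\ge130\Lambda\ge2M+1$, we have $m\ge1$ and $n_1\le2M(m+1)\le260\Lambda m$. Under $\mathrm H_0$ and given the matrices, the views are independent, and identically distributed within each block. Their law is thus $\mathcal G$-invariant, so the level is $\alpha$. For the power, put $\Delta=\mathbf p_X-\mathbf p_Y$.

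\medskip\noindent\textbf{Step 1 (One block).}
Condition on $H_b$. For $i\in I_b\cup I_b'$ we have $\E Z_i=\kappa K^{-1/2}H_b\mathbf p_X$ and $\E Z_iZ_i^T=\mathrm{Id}_K$, and likewise for $W_i$. Hence $U_b$ and $U_b'$ are independent, with common mean $\mu=\kappa K^{-1/2}H_b\Delta$ and common covariance $\Sigma\preceq(2/m)\mathrm{Id}_K$. Their inner product has mean $\|\mu\|_2^2$ and variance
\[
2\mu^T\Sigma\mu+\operatorname{tr}(\Sigma^2)\le\frac{4\|\mu\|_2^2}{m}+\frac{4K}{m^2}.
\]
If $m\|\mu\|_2^2\ge64K^{1/2}$, Chebyshev's inequality gives $\PP(\ip{U_b}{U_b'}\le0\mid H_b)\le1/16+1/1024<1/8$. By \eqref{eq:sketch} and $\kappa\ge\varepsilon/3$, with probability at least $7/8$ we do have
\[
m\|\mu\|_2^2\ge\frac{m\kappa^2\|\Delta\|_2^2}{2}\ge\frac{N\|\Delta\|_2^2}{18\cdot260\,\Lambda}\ge64K^{1/2},
\]
provided that $C$ is large enough. So each summand of $T$ equals $1$ with probability at least $3/4$, and has mean at least $1/2$. The summands are independent and lie in $[-1,1]$. By Hoeffding's inequality,
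\[
\PP(T<M/4)\le e^{-M/32}\le(\alpha\beta)^2.
\]

\medskip\noindent\textbf{Step 2 (The permuted statistic).}
Let $\tau_b\in\mathcal G$ exchange the views in the positions of $Z_i$ and $W_i$ for all $i\in I_b$. On any array of views, $\tau_b$ negates the $b$-th summand of $T$ and leaves the others unchanged. After a uniform $\pi\in\mathcal G$, apply each $\tau_b$ independently with probability $1/2$. The resulting permutation is still uniform on $\mathcal G$. Given the views and $\pi$, the resulting statistic is a sum of $M$ independent symmetric variables in $[-1,1]$. Hoeffding's inequality gives
\[
\PP(T^\pi\ge M/4)\le e^{-M/32}\le(\alpha\beta)^2.
\]

\medskip\noindent\textbf{Step 3 (The $p$-value).}
If $T\ge M/4$ and $p_B>\alpha$, then more than $\alpha B-1\ge\alpha B/2$ of the $T^{\pi_a}$ are at least $M/4$. By Markov's inequality, $\PP(p_B>\alpha)\le(\alpha\beta)^2(1+2/\alpha)\le\beta$.
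\end{proof}

\section{Lower Bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:prior}}

\begin{proof}
Let $\xi$ be uniform on $\{-1,1\}^D$, let $G\sim\mathcal N(0,\mathrm{Id}_D)$ be independent of $\xi$, and put $S=V\xi+G$. Draw $\xi'$ from the conditional law of $\xi$ given $S$, independently of $\xi$ given $S$. Then $(\xi,\xi',S)$ and $(\xi',\xi,S)$ have the same law. It follows that $G'=S-V\xi'$ is also standard Gaussian, and that $\eta=(\xi-\xi')/2\in\{-1,0,1\}^D$ has a symmetric law. Moreover,
\begin{equation}\label{eq:diff}
V\eta=(G'-G)/2.
\end{equation}

We first show that $\eta$ often lies in $\Theta_D$. Given the other co-ordinates of $\xi$, guessing $\xi_j$ from $S$ means deciding between two equally likely Gaussians with identity covariance and means at most $2$ apart. By the Neyman--Pearson lemma, every rule errs with probability at least $\Phi(-1)>3/20$, where $\Phi$ is the standard normal distribution function. Since $\xi_j'$ is such a rule,
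\[
3D/20\le\E\|\eta\|_1\le D/10+D\,\PP(\eta\in\Theta_D).
\]
Thus $\PP(\eta\in\Theta_D)\ge1/20$. Let $\theta$ have the law of $\eta$ conditioned on $\eta\in\Theta_D$. This law is again symmetric.

Let tildes denote independent copies. By \eqref{eq:diff}, $\ip{V\eta}{V\tilde\eta}$ is the average of $\ip{G}{\tilde G}$, $\ip{G'}{\tilde G'}$, $-\ip{G}{\tilde G'}$ and $-\ip{G'}{\tilde G}$. Each of these has the law of $\ip G{\tilde G}$. By convexity of $\cosh$ and Bernoulli's inequality,
\[
\E\cosh\big(\lambda\ip{V\eta}{V\tilde\eta}\big)\le\E\cosh\big(\lambda\ip G{\tilde G}\big)=(1-\lambda^2)^{-D/2}\le(1-D\lambda^2)^{-1/2}\le1+10^{-4}.
\]
Using the symmetry of $\theta$, and then $\cosh-1\ge0$ to remove the conditioning,
\[
\E e^{\lambda\ip{V\theta}{V\tilde\theta}}-1=\E\big[\cosh\big(\lambda\ip{V\theta}{V\tilde\theta}\big)-1\big]\le20^2\cdot10^{-4}<1/4.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

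\begin{proof}
Fix a mechanism. Let $\PP_t$ be the law of all the views when $(P_X,P_Y)=(P_t,P_0)$, and let $\E_0$ be expectation under $\PP_0$. It suffices to find a prior on $\Theta_D$ with
\begin{equation}\label{eq:tv}
\mathrm{TV}(\PP_0,\E_\theta\PP_{\delta\theta})\le1/4.
\end{equation}
Every level-$\alpha$ test then has type-II error at least $1-\alpha-1/4\ge\beta+1/4$ at some $\theta\in\Theta_D$.

\medskip\noindent\textbf{The likelihood ratio.}
Given the history, let $q_{ij}^\pm$ be the density of $Z_i$ when $X_i\sim P_j^\pm$, relative to its law when $X_i\sim P_0$. (These may be taken as Radon--Nikodym derivatives jointly in the history and $Z_i$, with the history drawn from $\PP_0$.) By \eqref{eq:ldp}, $e^{-\varepsilon}\le q_{ij}^\pm\le e^\varepsilon$. Define random vectors $A_i\in\mathbb R^D$ by
\[
A_{ij}=\frac{q_{ij}^+(Z_i)-q_{ij}^-(Z_i)}{2D},\qquad\text{so that}\qquad\E_0A_i=0,\qquad|A_{ij}|\le\frac{\sinh\varepsilon}{D}\le\frac{2\varepsilon}D.
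\]
The conditional law of each $W_i$ given its history does not depend on $t$. Hence \eqref{eq:family} gives
\begin{equation}\label{eq:lr}
\frac{\mathrm d\PP_t}{\mathrm d\PP_0}=\prod_{i=1}^{n_1}\big(1+\ip t{A_i}\big).
\end{equation}

\medskip\noindent\textbf{Non-interactive mechanisms.}
Here the $A_i$ are independent under $\PP_0$. Put $\Omega_i=\E_0A_iA_i^T$. The matrix $\sum_i\Omega_i$ is positive semi-definite, with diagonal entries at most $4N/D^2$. It therefore equals $(4N/D^2)V^TV$ for a square matrix $V$ whose columns have norm at most one. Take the prior of Lemma~\ref{lem:prior}, and note that $\lambda:=4\delta^2N/D^2\le D^{-1/2}/100$. By \eqref{eq:lr},
\[
1+\chi^2(\E_\theta\PP_{\delta\theta}\,\|\,\PP_0)=\E_{\theta,\tilde\theta}\prod_{i=1}^{n_1}\big(1+\delta^2\theta^T\Omega_i\tilde\theta\big)\le\E_{\theta,\tilde\theta}\exp\big(\lambda\ip{V\theta}{V\tilde\theta}\big)\le\frac54.
\]
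The first inequality uses $1+x\le e^x$ and the positivity of the factors, which holds because $|\theta^T\Omega_i\tilde\theta|\le4$. Now \eqref{eq:tv} follows from $\mathrm{TV}\le(\chi^2)^{1/2}/2$.

\medskip\noindent\textbf{Interactive mechanisms.}
Let $\theta$ be uniform on $\{-1,1\}^D\subseteq\Theta_D$. We have $|\delta\ip\theta{A_i}|\le1/10$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. By Jensen's inequality and \eqref{eq:lr},
\[
\mathrm{KL}(\PP_0\,\|\,\E_\theta\PP_{\delta\theta})\le-\sum_{i=1}^{n_1}\E_0\E_\theta\log\big(1+\delta\ip\theta{A_i}\big)\le\delta^2\sum_{i=1}^{n_1}\E_0\|A_i\|_2^2\le\frac{4\delta^2N}{D}\le\frac1{100}.
\]
Pinsker's inequality, $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$, gives \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc} (Lower Bound)}\label{app:lowdisc}

\begin{proof}
Let $D=\lfloor k/2\rfloor\ge k/3$ and $\delta=(1\wedge D^\gamma N^{-1/2})/20$. Let $P_j^+$ and $P_j^-$ be the point masses at $2j-1$ and $2j$. For $\theta\in\Theta_D$, the vector $P_{\delta\theta}-P_0$ is supported on at most $k$ points and has $L_1$-norm $\delta\|\theta\|_1/D\ge\delta/10$. By H\"older's inequality its $L_p$-norm is at least $k^{1/p-1}\delta/10$. Apply Proposition~\ref{prop:lower}.
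\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont} (Lower Bound)}\label{app:lowcont}

\begin{proof}
Fix a non-zero $C^\infty$ function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. In this proof let $R=\lceil N^{1/(2s+2\gamma d)}\rceil$ and $D=R^d$. Divide $[0,1]^d$ into equal cubes $E_1,\dots,E_D$ with lower corners $x_1,\dots,x_D$, and put $\psi_j(x)=\psi(R(x-x_j))$. Let $P_j^\pm$ have density $D(\mathbf 1_{E_j}\pm\psi_j)$. Then $P_0$ is uniform, and $P_{\delta\theta}$ has density $1+\delta g$ with $g=\sum_j\theta_j\psi_j$.

Let $\theta\in\Theta_D$ and $\ell=\lceil s\rceil$. The $\psi_j$ have disjoint supports, so
\[
\|g\|_p\ge\|g\|_1\ge\|\psi\|_1/10,\qquad\|g\|_\infty\le1,\qquad\|\partial_a^\ell g\|_\infty\le CR^\ell\quad(a\in[d]).
\]
The periodic extension of $g$ is smooth, and $\|k/R\|_2^{2s}\le1+d^{\ell-1}\sum_a(k_a/R)^{2\ell}$. By Parseval's identity,
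\[
|g|_s^2\le R^{2s}\Big(\|g\|_2^2+d^{\ell-1}(2\pi R)^{-2\ell}\sum_{a=1}^d\|\partial_a^\ell g\|_2^2\Big)\le CR^{2s}.
\]
By \eqref{eq:norms}, $P_{\delta\theta}\in\mathcal P$ for $\delta=cR^{-s}$ with $c\le1/20$ small enough. The choice of $R$ ensures $R^{-s}\le1\wedge D^\gamma N^{-1/2}$. Proposition~\ref{prop:lower} gives $\rho^*\ge\delta\|\psi\|_1/10$, and the claim follows since $R\le2N^{1/(2s+2\gamma d)}$.
\end{proof}

\section{Upper Bounds -- Discrete}\label{app:updisc}

\begin{proof}[Proof of Theorem~\ref{thm:disc} (Upper Bound)]
We check \eqref{eq:sketch} for $v\ne0$. In the non-interactive case $H^TH=K\,\mathrm{Id}_d$, so $\|Hv\|_2^2=K\|v\|_2^2$. In the interactive case, the $64$ variables $(Hv)_j^2$ are independent, with mean $\|v\|_2^2$ and variance $2\sum_{x\ne y}v_x^2v_y^2\le2\|v\|_2^4$. By Chebyshev's inequality, their average is below $\|v\|_2^2/2$ with probability at most $4\cdot2/64=1/8$.

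In both cases $K^{1/2}\le8d^{2\gamma-1}$. By Proposition~\ref{prop:upper}, the test has the required errors once
\begin{equation}\label{eq:l2}
\|\mathbf p_X-\mathbf p_Y\|_2\ge Cd^{\gamma-1/2}(\Lambda/N)^{1/2}.
\end{equation}
The bound for $p\in[1,2]$ follows from $\|v\|_2\ge d^{1/2-1/p}\|v\|_p$.
\end{proof}

\section{Upper Bounds -- Continuous}\label{app:upcont}

\begin{proof}[Proof of Lemma~\ref{lem:bin}]
The Poincar\'e inequality on a cube $E$ of side $1/R$ states that
$\int_E|u-\bar u|^2\le(\pi R)^{-2}\int_E|\nabla u|^2$
for smooth $u$ with average $\bar u$ on $E$. (It follows by expanding $u$ in the cosine basis of $E$.) Let $u$ be the part of the Fourier series of $g$ with $\|k\|_2\le R/4$. Summing over the cubes and using Parseval's identity,
\[
\|u-\Pi u\|_2\le\frac{\|\nabla u\|_2}{\pi R}\le\frac{2\pi(R/4)}{\pi R}\|u\|_2\le\frac{\|g\|_2}2.
\]
The remaining frequencies satisfy $\|g-u\|_2\le(4/R)^s|g|_s$. Since $\mathrm{Id}-\Pi$ is a contraction,
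\[
\|g\|_2-\|\Pi g\|_2\le\|g-\Pi g\|_2\le\|u-\Pi u\|_2+\|g-u\|_2\le\tfrac12\|g\|_2+(4/R)^s|g|_s.
\]
Rearrange and apply \eqref{eq:norms}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont} (Upper Bound)]
Let $g$ be the difference of the two densities, so that $\|g\|_{\mathcal S}\le2r$. The binned probability vectors satisfy $\|\mathbf p_X-\mathbf p_Y\|_2=R^{-d/2}\|\Pi g\|_2$. With alphabet size $R^d$, condition \eqref{eq:l2} therefore reads $\|\Pi g\|_2\ge CR^{\gamma d}(\Lambda/N)^{1/2}$. By Lemma~\ref{lem:bin}, it holds whenever
\[
\|g\|_2\ge2CR^{\gamma d}(\Lambda/N)^{1/2}+4r(4/R)^s.
\]
For $R$ as in \eqref{eq:R}, both terms are at most a constant multiple of $(\Lambda/N)^{s/(2s+2\gamma d)}$. Finally, $\|g\|_2\ge\|g\|_p$ on $[0,1]^d$ for $p\in[1,2]$.
\end{proof}

\end{document}
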